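\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\renewcommand{\baselinestretch}{1.15}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\hat{\widehat}
\def\bbeta{{\boldsymbol{\beta}}}
\def\bx{{\mathbf x}}
\def\bu{{\mathbf u}}
\def\bz{{\mathbf z}}
\def\bD{{\mathbf D}}
\def\calB{{\mathcal B}}
\def\ErrCV{\hat{\mathrm{Err}}^{\mathrm{CV}}}

\begin{document}

\title{\bf A Short Proof of the Leave-One-Out Formulas for
Local Likelihood under Bregman Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cross-validation of a local-likelihood estimator calls for a new fit after
each deletion. Fan and Zhang (2005) avoided the refitting by approximate
formulas for the leave-one-out estimates and for their prediction error under
Bregman divergence. We give a short proof of these formulas in a stronger form:
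all of them are identities, once the second derivatives in them are evaluated
at suitable points between the two fits. The proof consists of one
matrix--vector multiplication and two uses of the scalar mean value theorem.
One further inequality bounds the error of the original formulas in terms of
the full-data fit, with no third derivatives and no fixed point theorem. The
argument also covers generalized varying-coefficient models and the lower-bound
step for logistic regression.
\end{abstract}

\noindent{\bf Short title}: Leave-One-Out Formulas under Bregman Divergence

\section{Introduction}

Leave-one-out cross-validation is practical when the deleted fits can be read
off from the full fit. In least squares this is done by dividing each residual
by one minus its leverage. For binary or count responses the likelihood
equations are nonlinear, and the loss of interest is often not quadratic. The
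main results of Fan and Zhang (2005, Propositions 1 and 2) say that the
least-squares rule nevertheless holds approximately, for local likelihood in
any exponential family and for any smooth Bregman divergence. See also Zhang
(2008).

Their proof follows Pregibon (1981). It introduces a likelihood with a variable
case weight, takes one Newton step, and inverts the deleted Hessian by the
Sherman--Morrison--Woodbury formula. Three Taylor approximations and an
identity of Efron (2004) then lead to the prediction error. The Newton
calculation has since been reduced to a few lines (Rahnama Rad and Maleki 2020,
Section 2.1; Bellec 2026, Section 1). It describes only the Newton iterate,
however, and a second argument is needed to reach the leave-one-out estimator
itself. For this purpose Kuchibhotla (2018) uses the Banach fixed point
theorem, Wilson, Kasy and Mackey (2020) use a comparison lemma for optimizers
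and a Lipschitz Hessian, and Rubinstein and Hopkins (2025) use strong convexity
near the Newton iterate together with control of the Hessian along the step.
These results apply to general convex losses. To obtain the formulas of Fan and
Zhang from them, one must still invert the deleted Hessian and expand the mean
function and the divergence.

We replace the tangent of the mean function by its chord. For each observation,
the full and the deleted likelihood equations involve the mean function at only
two points, and on two points every function is linear. The least-squares
algebra therefore applies with no remainder, and to the actual leave-one-out
estimator. The slope that converts a change in the canonical parameter into a
change in the mean is one of the same chord slopes, so the mean function needs
no separate expansion. The resulting identity shows that deletion preserves the
sign of the residual, and this lets the mean value theorem evaluate the change
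in the divergence exactly. Thus an argument about as long as the formal Newton
calculation gives all four formulas as identities.

The ingredients are classical. The closest earlier argument that we know is
that of Xiang and Wahba (1996) for smoothing splines. They extend the
leaving-out-one lemma of Craven and Wahba (1979), which imputes the deleted
response, expand the likelihood equations with the curvature taken between the
two fits, and then pass to approximations. We keep the intermediate curvature,
but need neither the imputation lemma nor the approximations. In our error
bound, the use of ratios of second derivatives follows Kuchibhotla (2018), and
localization to an ellipsoid determined by the full fit appears in Rubinstein
and Hopkins (2025). We do not claim that a bound of this type is new. The
contribution is the shorter route, together with the exact form of the
cross-validation formula.

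Section \ref{sect-2} fixes the model and the error measure. Section
\ref{sect-3} states the formulas, their exact versions and the error bounds,
and Section \ref{sect-4} treats two related settings. The Appendix contains the
conditions and the proofs, which rely on none of the works cited.

\section{Prediction Error under Bregman Divergence} \label{sect-2}

The data are $(X_j,Y_j)$, $j=1,\ldots,n$. Given $X=x$, the response is modeled
by the density
$$
\exp[\{y\theta(x)-b(\theta(x))\}/a(\psi)+c(y,\psi)],
$$
with mean $m(x)=b'(\theta(x))$, where $\theta(x)$ lies in an open interval
$\Theta$. The model serves only to define the estimators; all statements below
are deterministic.

A concave function $q$ generates the Bregman divergence
\begin{equation} \label{b1}
Q(Y,m)=q(m)+q'(m)(Y-m)-q(Y).
\end{equation}
Let $\hat m_i$ and $\hat m_i^{-i}$ estimate $m(X_i)$ with and without the $i$th
observation. The quantity to be computed is
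$\ErrCV=\sum_{i=1}^nQ(Y_i,\hat m_i^{-i})$. We call
$Q(Y_i,\hat m_i^{-i})-Q(Y_i,\hat m_i)$ the $i$th \textsl{penalty}.

\section{Approximate and Exact Cross-Validation} \label{sect-3}

Fix a fitting point $x$ and an index $i$. For a kernel $K\ge0$, a bandwidth $h$
and a degree $p$, put $K_j=K\{(X_j-x)/h\}/h$ and
$\bx_j=(1,X_j-x,\ldots,(X_j-x)^p)^T$. If $K_i=0$, deletion has no effect and
the formulas below are trivial. We therefore take $K_i>0$, and let $j$ range
over the indices with $K_j>0$. Up to constants, the local log-likelihood is
\begin{equation} \label{c1}
\ell(\bbeta)=\sum_jK_j\{Y_j\bx_j^T\bbeta-b(\bx_j^T\bbeta)\},
\end{equation}
defined on the open convex set
$\calB=\{\bbeta:\bx_j^T\bbeta\in\Theta\mbox{ for all }j\}$. Omitting the $i$th
term gives $\ell^{-i}$. Denote the two maximizers by $\hat\bbeta$ and
$\hat\bbeta^{-i}$, and set $\hat\eta_j=\bx_j^T\hat\bbeta$ and
$r_j=Y_j-b'(\hat\eta_j)$. The estimates at the $i$th data point are obtained by
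taking $x=X_i$:
$$
\hat\theta_i=\bx_i^T\hat\bbeta,\qquad
\hat\theta_i^{-i}=\bx_i^T\hat\bbeta^{-i},\qquad
\hat m_i=b'(\hat\theta_i),\qquad
\hat m_i^{-i}=b'(\hat\theta_i^{-i}).
$$

\subsection{The Approximate Formulas} \label{sect-3.1}

For any vector $v=(v_j)$ of positive slopes, define
\begin{equation} \label{c2}
S(v)=\sum_jK_jv_j\bx_j\bx_j^T,\qquad
H(v)=K_iv_i\,\bx_i^TS(v)^{-1}\bx_i,\qquad
\bD(v)=-\frac{K_ir_i\,S(v)^{-1}\bx_i}{1-H(v)}.
\end{equation}
The tangent slopes $\hat v_j=b''(\hat\eta_j)$ make $H(\hat v)$ the $i$th
diagonal entry of the local hat matrix. Write $H_i$ for its value at $x=X_i$.
In this notation, Propositions 1 and 2 of Fan and Zhang (2005) assert that
\begin{align}
\hat\bbeta^{-i}-\hat\bbeta&\doteq\bD(\hat v), \label{c3}\\
\hat\theta_i^{-i}-\hat\theta_i
 &\doteq-\frac{H_i}{1-H_i}\,\frac{Y_i-\hat m_i}{b''(\hat\theta_i)}, \label{c4}\\
\hat m_i^{-i}-\hat m_i&\doteq-\frac{H_i}{1-H_i}\,(Y_i-\hat m_i), \label{c5}\\
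\ErrCV&\doteq\sum_{i=1}^n\Big[Q(Y_i,\hat m_i)
 +\tfrac12q''(\hat m_i)(Y_i-\hat m_i)^2\{1-(1-H_i)^{-2}\}\Big]. \label{c6}
\end{align}
No remainder is specified there. In their proof, $\doteq$ means equality after
$\hat\bbeta^{-i}$ is replaced by one Newton step from $\hat\bbeta$, and $b'$
and $q'$ are linearized at the full fit.

\subsection{Exact Leave-One-Out Formulas} \label{sect-3.2}

In each of the next two propositions, part (a) is the exact statement and part
(b) is the statement in the sense of Fan and Zhang. Neither part requires the
effect of the deletion to be small.

\begin{proposition} \label{prop1}
Let conditions $(A2)$ and $(A3)$ of the Appendix hold.
\begin{itemize}
\item[$(a)$] Whenever $\hat\bbeta^{-i}$ exists, there are points $\bar\eta_j$
between $\bx_j^T\hat\bbeta$ and $\bx_j^T\hat\bbeta^{-i}$ such that, with
$\bar v_j=b''(\bar\eta_j)$,
\begin{equation} \label{c7}
\hat\bbeta^{-i}-\hat\bbeta=\bD(\bar v).
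\end{equation}
At $x=X_i$, the number $\bar H_i=H(\bar v)$ lies in $(0,1)$, and
\begin{equation} \label{c8}
\hat\theta_i^{-i}-\hat\theta_i
 =-\frac{\bar H_i}{1-\bar H_i}\,\frac{Y_i-\hat m_i}{b''(\bar\eta_i)},\qquad
\hat m_i^{-i}-\hat m_i=-\frac{\bar H_i}{1-\bar H_i}\,(Y_i-\hat m_i).
\end{equation}
\item[$(b)$] If $\hat\bbeta^{-i}$ is replaced by one Newton step for
$\ell^{-i}$ from $\hat\bbeta$, and $b'$ by its tangent at $\hat\theta_i$ in
forming $\hat m_i^{-i}$, then $(\ref{c3})$--$(\ref{c5})$ hold with equality.
\end{itemize}
\end{proposition}

\begin{proposition} \label{prop2}
Let conditions $(A1)$--$(A3)$ of the Appendix hold.
\begin{itemize}
\item[$(a)$] Whenever the leave-one-out estimates exist, there are points
$\bar m_i$ between $\hat m_i$ and $\hat m_i^{-i}$ such that
\begin{equation} \label{c9}
\ErrCV=\sum_{i=1}^n\Big[Q(Y_i,\hat m_i)
 +\tfrac12q''(\bar m_i)(Y_i-\hat m_i)^2\{1-(1-\bar H_i)^{-2}\}\Big].
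\end{equation}
\item[$(b)$] If $\hat m_i^{-i}$ is formed as in Proposition $\ref{prop1}(b)$,
and $q$ is replaced in the $i$th penalty by its quadratic Taylor polynomial at
$\hat m_i$, then $(\ref{c6})$ holds with equality.
\end{itemize}
\end{proposition}

The only approximation in (\ref{c3})--(\ref{c6}) is thus the choice of the
points at which $b''$ and $q''$ are evaluated. In particular,
(\ref{c3})--(\ref{c5}) are exact in the Gaussian family, and so is (\ref{c6})
if the loss is also quadratic.

\subsection{Accuracy of the Approximation} \label{sect-3.3}

The approximate formulas can be poor for an influential observation. For
example, fit a constant to two Poisson counts $y$ and $1$ with equal weights,
and delete the first. The two sides of (\ref{c4}) are $-\ln\{(y+1)/2\}$ and
$-(y-1)/(y+1)$, and their ratio is unbounded. An error bound must therefore
involve a measure of influence. Put
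$A(v)=\sum_{j\ne i}K_jv_j\bx_j\bx_j^T$ and
$\|\bu\|^2=\bu^TA(\hat v)\bu$, and let
\begin{equation} \label{c10}
\rho=2K_i|r_i|\max_j\bx_j^TA(\hat v)^{-1}\bx_j,\qquad
\epsilon=\max_j\sup_{|t|\le\rho}
 \bigg|\frac{b''(\hat\eta_j+t)}{b''(\hat\eta_j)}-1\bigg|,
\end{equation}
with $\epsilon=\infty$ if some $\hat\eta_j+t$ leaves $\Theta$. Write $\rho_i$
and $\epsilon_i$ for the values at $x=X_i$, and set
$\omega_i=\sup_{|t|\le\rho_i}|q''(b'(\hat\theta_i+t))-q''(\hat m_i)|$. None of
these quantities requires a deleted fit.

\begin{proposition} \label{prop3}
Let conditions $(A2)$ and $(A3)$ of the Appendix hold.
\begin{itemize}
\item[$(a)$] If $\epsilon<1/2$, then $\hat\bbeta^{-i}$ exists and
$\|\hat\bbeta^{-i}-\hat\bbeta-\bD(\hat v)\|\le2\epsilon\|\bD(\hat v)\|$. If
$\epsilon_i<1/2$, the errors in $(\ref{c4})$ and $(\ref{c5})$ are at most
$2\epsilon_i$ and $4\epsilon_i$ times the absolute values of their respective
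right sides.
\item[$(b)$] If $(A1)$ also holds and every $\epsilon_i<1/2$, the two sides of
$(\ref{c6})$ differ by at most
$$
\tfrac12\sum_{i=1}^n\{16\epsilon_i|q''(\hat m_i)|+9\omega_i\}
 (Y_i-\hat m_i)^2\{(1-H_i)^{-2}-1\}.
$$
\end{itemize}
\end{proposition}

For Poisson and Bernoulli responses $|(\ln b'')'|\le1$, so that
$\epsilon\le e^\rho-1$.

To see the order of these bounds, let $K$ vanish outside $[-1,1]$, and consider
data sets with $nh\to\infty$ and $\max_i|Y_i-\hat m_i|=o(nh)$. Suppose that,
uniformly over the fitting points $x=X_i$, the $\hat\eta_j$ stay in a compact
subset of $\Theta$, and the eigenvalues of
$n^{-1}\sum_{j\ne i}K_j\bz_j\bz_j^T$ stay away from zero, where
$\bz_j=(1,(X_j-x)/h,\ldots,\{(X_j-x)/h\}^p)^T$. Rescaling the coordinates gives
$\bx_j^TA(\hat v)^{-1}\bx_j=O(1/n)$. Hence $H_i=O\{1/(nh)\}$ and
$\rho_i=O\{|Y_i-\hat m_i|/(nh)\}$, and continuity alone makes $\epsilon_i$ and
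$\omega_i$ tend to zero uniformly in $i$. The error in (\ref{c6}) is then
$o\{(nh)^{-1}\sum_i(Y_i-\hat m_i)^2\}$. It is
$O\{(nh)^{-2}\sum_i|Y_i-\hat m_i|^3\}$ if $b''$ and $q''$ are locally
Lipschitz.

\section{Extension to Related Models} \label{sect-4}

\subsection{Generalized Varying-Coefficient Model}

The proofs use the polynomial form of $\bx_j$ only to know that $\bx_i\ne0$,
and deleting an observation with $\bx_i=0$ has no effect. Propositions
\ref{prop1}--\ref{prop3} therefore hold for arbitrary design vectors and
nonnegative weights. Equal weights give the parametric maximum likelihood
estimator. For covariates $(U_j,\texttt{X}_j)$ and a fitting point $u$, the
choice
$$
K_j=K\{(U_j-u)/h\}/h,\qquad
\bx_j=(1,U_j-u,\ldots,(U_j-u)^p)^T\otimes\texttt{X}_j
$$
gives Propositions 6 and 7 of Fan and Zhang (2005), again with exact versions
and error bounds.

\subsection{Binary Responses}

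In logistic regression $b''\le1/4$. Following B\"ohning and Lindsay (1988), Fan
and Zhang (2005, Proposition 5) also consider a step in which the Hessian is
replaced by its lower bound $-A(v^*)$, where $v_j^*\equiv1/4$. By Lemma
\ref{lem1} in the Appendix this step equals $\bD(v^*)$, which is their formula
(4.3). The same lemma gives
$|\bx_i^T\bD(v)|=K_i|r_i|\,\bx_i^TA(v)^{-1}\bx_i$, a nonincreasing function of
each $v_j$. Since $\bar v_j\le1/4$, it follows from (\ref{c7}) that the
lower-bound step never overstates $|\hat\theta_i^{-i}-\hat\theta_i|$. This
agrees with the undersmoothing that they report for the associated bandwidth
selector.

\begin{center}
\bf\Large References
\end{center}
\begin{description}
\item Bellec, P. C. (2026), ``Simultaneous Analysis of Approximate
Leave-One-Out Cross-Validation and Mean-Field Inference II: General Convex
Penalties,'' arXiv:2611.21877.

\item B\"ohning, D., and Lindsay, B. G. (1988), ``Monotonicity of Quadratic
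Approximation Algorithms,'' \textsl{Ann. Inst. Statist. Math.}, 40, 641--663.

\item Craven, P., and Wahba, G. (1979), ``Smoothing Noisy Data with Spline
Functions,'' \textsl{Numer. Math.}, 31, 377--403.

\item Efron, B. (2004), ``The Estimation of Prediction Error: Covariance
Penalties and Cross-Validation'' (with discussion), \textsl{J. Amer. Statist.
Assoc.}, 99, 619--642.

\item Fan, J., and Zhang, C. M. (2005), ``Assessing Prediction Error of
Nonparametric Regression and Classification under Bregman Divergence,''
arXiv:math/0506028.

\item Kuchibhotla, A. K. (2018), ``Deterministic Inequalities for Smooth
M-Estimators,'' arXiv:1809.05172.

\item Pregibon, D. (1981), ``Logistic Regression Diagnostics,'' \textsl{Ann.
Statist.}, 9, 705--724.

\item Rahnama Rad, K., and Maleki, A. (2020), ``A Scalable Estimate of the
Out-of-Sample Prediction Error via Approximate Leave-One-Out
Cross-Validation,'' \textsl{J. R. Statist. Soc.}, Ser. B, 82, 965--996;
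arXiv:1801.10243.

\item Rubinstein, I., and Hopkins, S. B. (2025), ``On the Accuracy of Newton
Step and Influence Function Data Attributions,'' arXiv:2512.12572.

\item Wilson, A., Kasy, M., and Mackey, L. (2020), ``Approximate
Cross-Validation: Guarantees for Model Assessment and Selection,'' in
\textsl{Proceedings of AISTATS 2020}; arXiv:2003.00617.

\item Xiang, D., and Wahba, G. (1996), ``A Generalized Approximate Cross
Validation for Smoothing Splines with Non-Gaussian Data,'' \textsl{Statistica
Sinica}, 6, 675--692.

\item Zhang, C. M. (2008), ``Prediction Error Estimation under Bregman
Divergence for Non-Parametric Regression and Classification,'' \textsl{Scand.
J. Statist.}, 35, 496--523.
\end{description}

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\begin{center}
\bf\Large Appendix: Proofs of Main Results
\end{center}

\noindent{\bf Condition (A)}:
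\begin{itemize}
\item[(A1)] $q$ has a continuous second derivative on $b'(\Theta)$.
\item[(A2)] $b$ has a continuous, positive second derivative on $\Theta$.
\item[(A3)] For each pair $(x,i)$ under consideration, $\hat\bbeta$ exists and
the vectors $\bx_j$, $j\ne i$, span the whole space.
\end{itemize}

These conditions ask no more than those of Fan and Zhang, who require $b''$ to
be bounded away from zero. Condition (A3) is needed for the right side of
(\ref{c3}) to be defined. Indeed, if $\bz\ne0$ is orthogonal to every $\bx_j$
with $j\ne i$, then $S(\hat v)\bz=K_i\hat v_i(\bx_i^T\bz)\bx_i$, so either
$S(\hat v)$ is singular or $H(\hat v)=1$.

\medskip
\noindent{\bf Notations}: Recall that $A(v)=S(v)-K_iv_i\bx_i\bx_i^T$. By (A3),
both $A(v)$ and $S(v)$ are positive definite. If $\hat\bbeta+\bu\in\calB$, the
mean value theorem gives
\begin{equation} \label{A1}
b'(\hat\eta_j+\bx_j^T\bu)=b'(\hat\eta_j)+v_j\,\bx_j^T\bu,
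\end{equation}
where $v_j>0$ is a value of $b''$ between $\hat\eta_j$ and
$\hat\eta_j+\bx_j^T\bu$, endpoints included. We call these $v_j$ the
\textsl{chord slopes} of $\bu$. The chord slopes of $\bu=0$ are the $\hat v_j$.

\begin{lemma} \label{lem1}
For any positive slopes $v$, we have $0<H(v)<1$ and
$A(v)\bD(v)=-K_ir_i\bx_i$. If $v$ consists of the chord slopes of $\bu$, then
\begin{equation} \label{A2}
\nabla\ell^{-i}(\hat\bbeta+\bu)=-K_ir_i\bx_i-A(v)\bu=A(v)\{\bD(v)-\bu\}.
\end{equation}
\end{lemma}
\textsl{Proof}: Multiplying out, as in least squares, gives
$$
A(v)S(v)^{-1}\bx_i=\{1-H(v)\}\,\bx_i .
$$
Clearly $H(v)>0$, and the inner product of this equation with $S(v)^{-1}\bx_i$
shows that $H(v)<1$. Scaling the equation by $-K_ir_i/\{1-H(v)\}$ gives the
value of $A(v)\bD(v)$. By (\ref{A1}), the gradient in (\ref{A2}) is
$\sum_{j\ne i}K_j(r_j-v_j\bx_j^T\bu)\bx_j$, and
$\sum_{j\ne i}K_jr_j\bx_j=-K_ir_i\bx_i$ because $\nabla\ell(\hat\bbeta)=0$.
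\hfill$\Box$

\subsection*{Proof of Proposition \ref{prop1}}

For (a), let $\bar v$ be the chord slopes of
$\bu=\hat\bbeta^{-i}-\hat\bbeta$. The gradient (\ref{A2}) vanishes, so
$\bu=\bD(\bar v)$. For (b), the gradient at $\hat\bbeta$ is
$A(\hat v)\bD(\hat v)$ and the Hessian is $-A(\hat v)$, so the Newton step is
$\bD(\hat v)$.

Now let $x=X_i$, and take $v=\bar v$ in (a) and $v=\hat v$ in (b). The change
in $\hat\theta_i$ is
$$
\bx_i^T\bD(v)=-\frac{H(v)}{1-H(v)}\,\frac{r_i}{v_i}
$$
by (\ref{c2}). The change in $\hat m_i$ is $v_i$ times this, by (\ref{A1}) in
(a) and by definition in (b). \hfill$\Box$

\subsection*{Proof of Proposition \ref{prop2}}

By (\ref{c8}), $Y_i-\hat m_i^{-i}=(Y_i-\hat m_i)/(1-\bar H_i)$. Hence $Y_i-s$
keeps one sign as $s$ runs from $\hat m_i$ to $\hat m_i^{-i}$. Differentiating
(\ref{b1}) gives the familiar relation
$\partial Q(Y,s)/\partial s=q''(s)(Y-s)$. By the mean value theorem for
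integrals, the $i$th penalty is therefore
$$
\int_{\hat m_i}^{\hat m_i^{-i}}q''(s)(Y_i-s)\,ds
=\tfrac12q''(\bar m_i)\{(Y_i-\hat m_i)^2-(Y_i-\hat m_i^{-i})^2\},
$$
and summation gives (\ref{c9}). In (b) the same calculation applies, with
$H_i$ in place of $\bar H_i$ and the constant $q''(\hat m_i)$ in place of
$q''$. \hfill$\Box$

\subsection*{Proof of Proposition \ref{prop3}}

Write $A=A(\hat v)$ and $\bD=\bD(\hat v)=-K_ir_iA^{-1}\bx_i$. By (A2) and (A3),
$\ell^{-i}$ is strictly concave. If $r_i=0$, then (\ref{A2}) gives
$\hat\bbeta^{-i}=\hat\bbeta$, and the $i$th observation contributes no error.
Suppose that $r_i\ne0$.

(a) On the ball $\|\bu\|\le2\|\bD\|$, the Cauchy--Schwarz inequality gives
$|\bx_j^T\bu|\le(\bx_j^TA^{-1}\bx_j)^{1/2}\|\bu\|\le\rho$. Thus
$\hat\bbeta+\bu\in\calB$, and the chord slopes of $\bu$ satisfy
$|v_j-\hat v_j|\le\epsilon\hat v_j$. Let $\bu$ maximize
$\ell^{-i}(\hat\bbeta+\bu)$ over the ball. Since the ball contains $\bD$, the
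gradient (\ref{A2}), which equals $A\bD-A(v)\bu$, has a nonpositive inner
product with $\bD-\bu$. Rearranging and using Cauchy--Schwarz again,
$$
\|\bD-\bu\|^2
\le\sum_{j\ne i}K_j(v_j-\hat v_j)\{\bx_j^T(\bD-\bu)\}(\bx_j^T\bu)
\le\epsilon\,\|\bD-\bu\|\,\|\bu\| .
$$
So $\|\bu-\bD\|\le2\epsilon\|\bD\|<\|\bD\|$. The point $\bu$ is then interior to
the ball, and concavity gives $\hat\bbeta+\bu=\hat\bbeta^{-i}$.

Let $x=X_i$. Since $\bx_i$ is a nonzero multiple of $A\bD$,
$$
\bigg|\frac{\bx_i^T\bu}{\bx_i^T\bD}-1\bigg|
=\frac{|\bD^TA(\bu-\bD)|}{\|\bD\|^2}\le2\epsilon_i ,
$$
which is the bound for (\ref{c4}). The left side of (\ref{c5}) divided by its
right side is $\tau=(v_i/\hat v_i)(\bx_i^T\bu/\bx_i^T\bD)$. Hence $0<\tau<3$ and
$|\tau-1|\le3\epsilon_i+2\epsilon_i^2\le4\epsilon_i$.

(b) Put $g=H_i/(1-H_i)$. By (\ref{c8}), $\bar H_i/(1-\bar H_i)=\tau g$, so
$$
\kappa=\frac{(1-\bar H_i)^{-2}-1}{(1-H_i)^{-2}-1}=\frac{2\tau+g\tau^2}{2+g}
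$$
lies between $\tau$ and $\tau^2$. Thus $0<\kappa\le9$ and
$|\kappa-1|\le16\epsilon_i$. Since
$|\hat\theta_i^{-i}-\hat\theta_i|\le\rho_i$, it follows that
$$
|\kappa q''(\bar m_i)-q''(\hat m_i)|\le16\epsilon_i|q''(\hat m_i)|+9\omega_i .
$$
Comparing (\ref{c9}) with (\ref{c6}) term by term gives the stated bound.
\hfill$\Box$

\end{document}
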